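# Shaping Distributions for Gallager's Bound: Constellation Size and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shaping distribution that optimizes Gallager's random coding bound is analyzed for the AWGN channel with an average power constraint, when codewords consist of i.i.d. blocks of $d$ signals. For a fixed SNR $P$ and Gallager parameter $\rho\to0$, a phase transition is shown to occur at $d\rho=2P^2/(1+2P)$. If $d\rho$ stays below and away from this value, the optimum is supported on $\Theta(1/\rho)$ concentric spheres, and the optimized Gallager function has a closed form up to an exponentially small error. If $d\rho$ tends to a larger finite limit, one sphere carries all but an exponentially small probability. In particular, at rate $R$ near the capacity $C$, the PAM constellation that optimizes the bound has $\Theta(1/(C-R))$ points. Above the cutoff rate, no scheme whose transmitted blocks are i.i.d. with a fixed bounded distribution has a better error exponent.

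## I. Introduction

Shaping recovers up to 1.53 dB on the AWGN channel. Its usual target is the Gaussian distribution or, on a PAM alphabet, the Maxwell–Boltzmann distribution [2]. Both geometric shaping [3] and probabilistic amplitude shaping [4] are designed around this target, because it is optimal or nearly optimal for mutual information.

Bocharova, Bollauf, and Kudryashov [1] compared their coset shaping scheme with Gallager's random coding bound (RCB) [5]. They found that, for short codes, the capacity-achieving distribution can give a worse RCB than the uniform one. They also obtained good performance by shaping a long codeword in short blocks. These observations raise two questions: which distribution optimizes the bound, and how does it depend on the length of the shaping block?

Part of the picture is known. If the whole codeword is one block, a spherical distribution attains the best exponent above the critical rate [6]. For a fixed block length, the problem is to maximize Sibson's information under a cost constraint, see [7]. Discreteness of optimal inputs goes back to Smith [8]. The closest earlier work is that of Huang, Meyn, and Médard [9], who proved finiteness of the support for the random coding exponent in a general class of channels and computed optimizers numerically. Such results leave the size and the form of the optimizer open. For capacity under a peak constraint, the size of the support was bounded in [10], and its growth was determined only recently [11], [12]. Optimality of a single sphere in that problem was studied in [13].

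In this paper, we answer both questions near capacity, at any fixed SNR and without a peak constraint. The main result, Theorem 1, identifies a critical shaping dimension. Below it, the optimum uses $\Theta(1/\rho)$ energy levels. Above it, the optimum collapses onto one level. Theorem 2 gives the resulting tradeoff between shaping dimension and error exponent. For a code of length $n$ and a fixed target value of the RCB, both the optimal PAM order and the critical dimension are of order $\sqrt n$.

Section II contains preliminaries, and Section III describes the optimizer for arbitrary parameters. The phase transition is proved in Section IV and applied to the decoding error probability in Section V. Numerical values are given in Section VI.

## II. Preliminaries

### A. Notation

Logarithms are natural. The density of $\mathcal N(0,v\mathsf I_d)$ is $\varphi_v$, and $\varphi=\varphi_1$. Spheres are centered at the origin and may have radius zero. For $d=1$, a sphere is a pair of points $\pm x$. The noise variance is 1, the average signal energy is at most $P>0$, and
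$$
C=\tfrac12\ln(1+P),\qquad V_{\rm G}=\frac{P}{1+P},\qquad V=\frac{P(P+2)}{2(1+P)^2},\qquad \theta^*=\frac{2P^2}{1+2P}.
$$
Here $V$ is the channel dispersion [14], and $V_{\rm G}$ is the dispersion of i.i.d. Gaussian signaling.

### B. Random Coding Bound for Shaped Signaling

A codeword of $n=N_{\rm b}d$ real signals consists of $N_{\rm b}$ independent blocks with distribution $Q$ on $\mathbb R^d$, where $\mathbb E_Q\|X\|^2\le dP$. The case $d=1$ is PAM signaling with arbitrary points and probabilities. Let
$$
E_0(\rho,Q)=-\ln\int\Big(\int\varphi(y-x)^{\frac1{1+\rho}}\,Q(dx)\Big)^{1+\rho}dy .
$$
At rate $R$ nats per signal, the RCB on the maximum-likelihood (ML) decoding error probability is
$$
P_{\rm e}\le e^{-nE_{\rm G}(R,Q)},\qquad E_{\rm G}(R,Q)=\max_{0\le\rho\le1}\Big\{\frac{E_0(\rho,Q)}d-\rho R\Big\}.
$$
The suprema over $Q$ are denoted by $E_0^*(\rho)$ and $E_{\rm G}^*(R)$. The function $E_0(\cdot,Q)$ is concave and nondecreasing, vanishes at zero, and has slope at most $dC$ [5]. Hence $E_0^*$ is continuous, and $E_0^*(\rho)/\rho$ is nonincreasing and at most $dC$.

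For $0<\rho\le1$ put
$$
k=1/\rho,\qquad s=1+\rho,\qquad p=P/s,\qquad v=1+p,\qquad J(f)=\int f^{s}.
$$
Let $f$ be the density of $X/\sqrt s+Z$, where $Z\sim\varphi$ is independent of $X$. A change of variables gives $e^{-E_0}=(2\pi)^{d\rho/2}s^{d/2}J(f)$. Since $J(\varphi_v)=(2\pi v)^{-d\rho/2}s^{-d/2}$,
$$
E_0(\rho,Q)=\frac{d\rho}2\ln v+\ln\frac{J(\varphi_v)}{J(f)}. \tag{1}
$$
In all proofs before Section V-B, inputs are rescaled by $1/\sqrt s$. Thus we minimize $J(\varphi*Q)$ over *admissible* distributions, those with $\mathbb E_Q\|X\|^2\le dp$. Every such $f=\varphi*Q$ satisfies
$$
f\le(2\pi)^{-d/2},\qquad J(f)\ge(2\pi ev)^{-d\rho/2}. \tag{2}
$$
The second inequality holds for every bounded density with second moment at most $dv$, by Jensen's inequality and the maximum entropy property of the Gaussian distribution.

## III. Optimal Shaping Distribution

Let $N=k+1+d/2$ and $a^2=2vN$. Define the density
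$$
B(y)=B_v(y)=b\,(a^2-\|y\|^2)_+^k,\qquad b=\frac{\Gamma(N)}{\Gamma(k+1)\,\pi^{d/2}a^{2k+d}}.
$$
Under $B$, the variable $\|Y\|^2/a^2$ has the ${\rm Beta}(d/2,k+1)$ distribution. Therefore
$$
\mathbb E_B\|Y\|^2=dv,\qquad {\rm Var}_B\|Y\|^2=2dv^2\frac{k+1}{N+1},\qquad J(B)=b^\rho a^2\frac{k+1}N. \tag{3}
$$
It is known that $B$ minimizes $J$ under a second moment constraint [15]. We need a stable form of this fact.

**Lemma 1.** *Every density $f$ with second moment at most $dv$ satisfies*
$$
J(f)\ge J(B)\Big(1+\frac{\|f-B\|_1^2}{8(k+1)}\Big).
$$

*Proof.* We have $B^\rho\ge b^\rho(a^2-\|y\|^2)$, with equality where $B>0$. Hence $\int B^\rho(f-B)\ge0$. The function $t^s$ is convex, and its second derivative on $(0,B]$ is at least $\rho B^{\rho-1}$. By Taylor's formula and the Cauchy–Schwarz inequality,
$$
J(f)-J(B)\ge\frac\rho2\int_{B>0}\frac{(B-f)_+^2}{B^{1-\rho}}\ge\frac{\rho\,\|f-B\|_1^2}{8\int_{B>0}B^{1-\rho}} .
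$$
The Beta distribution gives $\int_{B>0}B^{1-\rho}=(N-1)/(kb^\rho a^2)$, and (3) completes the proof. ∎

Substituting $B$ for $f$ in (1) gives the closed expression
$$
\bar E_0(\rho)=\frac{d\rho}2\ln\Big(1+\frac P{1+\rho}\Big)+\Delta,\qquad
\Delta=\ln\frac N{k+1}+\rho\ln\frac{\Gamma(k+1)N^{d/2}}{\Gamma(N)}-\frac d2\ln s. \tag{4}
$$
The first term is the value of the Gaussian input, and $\Delta$ does not depend on the SNR.

Note that $J(B_v)$ is proportional to $v^{-d\rho/2}$, and that convolution with $\varphi$ does not increase $J$. Using Lemma 1 and the input density $B_p$, we obtain
$$
\bar E_0(\rho)-\frac{d\rho}2\ln\Big(1+\frac1p\Big)\le E_0^*(\rho)\le\bar E_0(\rho). \tag{5}
$$

The next statement is a quantitative counterpart of the finiteness results in [8], [9]. The counting of zeros follows the approach of [10].

**Proposition 1.** *For all $d\ge1$, $P>0$, and $0<\rho\le1$, a unique distribution $Q^*$ attains $E_0^*(\rho)$. It meets the power constraint with equality and is a mixture of uniform distributions on a finite number $K$ of spheres. Both $K$ and the largest squared radius are at most an absolute constant times $(1+P)(d+1/\rho)$.*

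*Proof.* The admissible set is weakly compact, and $J(\varphi*Q)$ is lower semicontinuous by Fatou's lemma. So a minimizer exists. It is unique because $J$ is strictly convex and Gaussian convolution is injective. Hence it is invariant under orthogonal maps. Write $f^*=\varphi*Q^*$.

Let $J^*(p')$ be the minimum at power $p'$, with $\rho$ fixed. This is a convex function of $p'$. Denote a subgradient at $p$ by $-sd\lambda$. As in (5),
$$
J^*(ev)\le J(B_{ev})=e^{-d\rho/2}J(B_v)\le e^{-d\rho/2}J(f^*).
$$
Consequently,
$$
sd\lambda\, ev\ge(1-e^{-d\rho/2})J(f^*)\ge\frac{d}{d+2k}J(f^*). \tag{6}
$$
In particular $\lambda>0$, so $Q^*$ has energy $dp$ and minimizes $J(\varphi*Q)+s\lambda\,\mathbb E_Q\|X\|^2$ without a constraint. Differentiating along $(1-\epsilon)Q^*+\epsilon\delta_x$ gives
$$
G(x):=(\varphi*f^{*\rho})(x)+\lambda\|x\|^2-\mu\ge0,\qquad \mu=J(f^*)+\lambda dp. \tag{7}
$$
Since $\int G\,dQ^*=0$, the function $G$ vanishes on the support of $Q^*$. The first term in (7) is positive. So the support lies in the ball of radius $A=\sqrt{\mu/\lambda}$, and (6) gives $A^2\le7v(d+2k)$.

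Let $e_1$ be a unit vector. The function $H(t)=G(te_1)$ extends to an entire function, and $H(2A)\ge3\mu$. By (2), $f^{*\rho}\le(ev)^{d\rho/2}\mu\le e^{dv/2}\mu$. Moreover, $|\varphi(y-te_1)|=e^{({\rm Im}\,t)^2/2}\varphi(y-({\rm Re}\,t)e_1)$. Therefore
$$
|H(t)|\le\mu\,(e^{18A^2+dv/2}+65)\quad\text{for }|t-2A|=6A.
$$
By Jensen's formula, $H$ has at most $\log_2(e^{18A^2+dv/2}+65)$ zeros in the disc $|t-2A|\le3A$. This disc contains all radii of $Q^*$. ∎

**Remark 1.** For a bounded radial function $\psi\ge0$ with $J(\psi)<\infty$, let $g_\psi(u)$ be the value of $\varphi*\psi^\rho$ at $\|x\|^2=du$. Put $U=\|X\|^2/d$ for $X\sim Q^*$, so that $\mathbb EU=p$. Convexity of $t^s$ gives
$$
J(f^*)\ge s\,\mathbb E\,g_\psi(U)-\rho J(\psi). \tag{8}
$$
Let $Q_0$ be uniform on the sphere that meets the power constraint with equality. Put $f_0=\varphi*Q_0$ and $g_0=g_{f_0}$, and let $\ell_0$ be the tangent to $g_0$ at $p$. Then $\mathbb E\ell_0(U)=g_0(p)=J(f_0)$, and
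$$
Q^*=Q_0\iff g_0\ge\ell_0\text{ on }[0,\infty). \tag{9}
$$
Necessity follows from (7), and sufficiency from (8) with $\psi=f_0$.

**Example 1.** Let $d=1$, $\rho=1$, and $P\le2$. Then $g_0(u)$ is proportional to $e^{-u/4}h(u)$, where $h(u)=\cosh(\sqrt{pu}/2)$ and $p\le1$. The power series of $h$ gives $h''\ge0$ and $h'\le ph/8$, so $g_0$ is convex. By (9), 2-PAM is optimal among all inputs. At $P=2$ it has $E_0\approx0.380$, while the Gaussian input has $E_0\approx0.347$.

## IV. Asymptotic Analysis

We now fix $P$ and let $\rho\to0$. Positive constants $c$ may change from line to line. They and the implied constants depend only on $P$ and $\theta$.

**Theorem 1.** *Fix $P>0$.*

*a) Let $0<\theta<\theta^*$. For all small enough $\rho$, uniformly in $1\le d\le\theta/\rho$,*
$$
K=\Theta(1/\rho),\qquad 0\le\bar E_0(\rho)-E_0^*(\rho)\le e^{-c/\rho},
$$
$$
\frac{{\rm Var}_{Q^*}\|X\|^2}{2d}=\frac{(1+2P)(\theta^*-d\rho)}{2+d\rho}+O(\rho).
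$$

*b) Let $d\to\infty$ and $d\rho\to\theta\in(\theta^*,\infty)$. For all large $d$, one sphere of $Q^*$ has probability at least $1-e^{-cd}$ and squared radius $dP+O(e^{-cd})$. Moreover,*
$$
0\le E_0^*(\rho)-E_0(\rho,Q_0)\le e^{-cd}.
$$

*c) In the setting of b), put $w_1=\sqrt{1+4P}$ and $D=\frac12\big(w_1-1-P+\ln\frac{2+2P}{1+w_1}\big)$. If*
$$
e^{\theta D}>1+\frac{\theta P}{2(1+P)}, \tag{10}
$$
*then $Q^*=Q_0$ for all large $d$. If the opposite strict inequality holds, then $Q^*\ne Q_0$ for all large $d$.*

The density $B$ has bounded support, so it is not a channel output density. We first show that, below the threshold, it is exponentially close to one. We use the identity
$$
\big(\varphi*e^{-\zeta\|\cdot\|^2/2}\big)(y)=(1+\zeta)^{-d/2}e^{-z\|y\|^2/2},\qquad z=\frac\zeta{1+\zeta},\quad {\rm Re}\,\zeta\ge0, \tag{11}
$$
and the notation $\xi=\xi(x)=(\|x\|^2-dp)/(2k)$.

**Lemma 2.** *In the setting of Theorem 1a), there is $\varepsilon>0$ such that, for large $k$, some admissible $\tilde Q$ satisfies*
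$$
\|\varphi*\tilde Q-B\|_1\le e^{-ck},\qquad \tilde Q(dx)\ge c\,e^{-O(k\xi^2)}\varphi_p(x)\,dx\quad\text{on }\{|\xi|\le\varepsilon\}.
$$

*Proof.* Laplace inversion gives $t_+^k=\frac{\Gamma(k+1)}{2\pi i}\int e^{zt}z^{-k-1}dz$ along any vertical line in the right half-plane. With $t=vN-\|y\|^2/2$, this becomes
$$
B(y)=\frac\omega i\int e^{N(vz-1)}(vz)^{-k-1}(2\pi v)^{-d/2}e^{-z\|y\|^2/2}\,dz,\qquad \omega=\frac{v\,\Gamma(N)e^N}{2\pi N^{N-1}}=\Theta(\sqrt k). \tag{12}
$$

Let $\zeta_0=1/p$, and fix a small $\delta>0$. Deform the contour into the arc $z=\zeta/(1+\zeta)$ with $\zeta\in[\zeta_0-i\delta,\zeta_0+i\delta]$, continued by two vertical rays. The arc crosses the real axis perpendicularly at $1/v$. Hence the rays are $z=z_1(1+i\tau)$, $|\tau|\ge\tau_1$, where $z_1$ is real, $vz_1=1+O(\delta^2)$, and $\tau_1\ge c\delta$. On the rays, the $L^1(dy)$ norm of the integrand is
$$
e^{N(vz_1-1-\ln vz_1)}(1+\tau^2)^{-(k+1)/2}=e^{O(k\delta^4)}(1+\tau^2)^{-(k+1)/2}.
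$$
An additional weight $\|y\|^2$ costs a factor $O(d)$. Thus, for small $\delta$, the contribution $B_\delta$ of the arc satisfies
$$
\int(1+\|y\|^2)\,|B-B_\delta|\,dy\le e^{-ck}. \tag{13}
$$

By (11), $B_\delta=\varphi*q$, where
$$
q(x)=\varphi_p(x)\,\frac\omega i\int_{\zeta_0-i\delta}^{\zeta_0+i\delta}e^{k[\Phi(\zeta)-(\zeta-\zeta_0)\xi]}\frac{d\zeta}{(1+\zeta)^2},
$$
$$
k\Phi(\zeta)=N(vz-1)-(k+1)\ln(vz)+\frac d2\ln\frac{1+\zeta}{1+\zeta_0}-\frac{dp}2(\zeta-\zeta_0).
$$
The function $q$ is real by conjugate symmetry. The functions $\Phi$ are real on the real axis, and analytic and uniformly bounded in a disc of fixed radius around $\zeta_0$. Direct differentiation gives $\Phi(\zeta_0)=\Phi'(\zeta_0)=0$ and
$$
\Phi''(\zeta_0)=\frac{p^2}{v^2}\Big[sp^2-d\rho\,\frac{1+2p}2\Big]\ge c .
$$
This is where $d\rho\le\theta<\theta^*$ is used. For small $\delta$, Taylor's formula yields
$$
{\rm Re}\,\Phi(\zeta+i\tau)\le\Phi(\zeta)-c\tau^2\qquad(\zeta\in\mathbb R,\ |\zeta-\zeta_0|\le\delta,\ |\tau|\le\delta). \tag{14}
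$$
In particular, $|q|\le O(\sqrt k)\,\varphi_p$ everywhere.

Now let $|\xi|\le\varepsilon$, with $\varepsilon$ small compared to $\delta$. There is a real point $\zeta_\xi=\zeta_0+O(\xi)$ with $\Phi'(\zeta_\xi)=\xi$. Move the segment of integration so that it passes through $\zeta_\xi$. By (14), the two horizontal pieces contribute $O(e^{-ck\delta^2+O(k\varepsilon^2)})$ to the integral. On the vertical piece, substitute $\tau=t/\sqrt k$ and use (14) for domination. Its contribution is
$$
i\,e^{k[\Phi(\zeta_\xi)-(\zeta_\xi-\zeta_0)\xi]}\sqrt{\frac{2\pi}{k\Phi''(\zeta_\xi)}}\;\frac{1+o(1)}{(1+\zeta_\xi)^2},
$$
uniformly in $d$ and $\xi$. The exponent is $O(k\xi^2)$, so this term dominates. Hence $q\ge c\,e^{-O(k\xi^2)}\varphi_p$ for $|\xi|\le\varepsilon$.

Since $d\le\theta k$, the Chernoff bound for $\chi_d^2$ gives $\int_{|\xi|>\varepsilon}(1+\|x\|^2)|q|\le e^{-ck}$. Together with (13), this shows that $q\mathbf 1_{\{|\xi|\le\varepsilon\}}$ has mass $1+O(e^{-ck})$ and energy $dp+O(e^{-ck})$. Multiply it by a factor $1-O(e^{-ck})$ that makes the mass at most 1 and the energy at most $dp$, and put the missing mass at the origin. The resulting distribution is $\tilde Q$. ∎

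Above the threshold we need the output of a single sphere. Write $f_0(y)=e^{d\phi_d(r)}$ with $r=\|y\|^2/d$. Define
$$
\phi(r)=-\frac{\ln2\pi+r+P}2+\frac12\Big(w-1-\ln\frac{1+w}2\Big),\qquad w=\sqrt{1+4Pr}.
$$
Then $\phi'=-\frac12+\frac P{1+w}$ and $\phi''=-\frac{2P^2}{w(1+w)^2}$. At $v_0=1+P$,
$$
\phi(v_0)=-\tfrac12\ln(2\pi ev_0),\qquad \phi'(v_0)=-\frac1{2v_0},\qquad \phi''(v_0)=-\frac{\theta^*}{4v_0^2}. \tag{15}
$$

**Lemma 3.** *Let $d\to\infty$ and $d\rho\to\theta\in(0,\infty)$, and put $F=e^{\theta\phi}$. The functions $\phi_d$ are concave, their first two derivatives are uniformly bounded, and $\phi_d'(v)=-1/(2v)+O(1/d)$. For $j=0,1,2$,*
$$
\phi_d^{(j)}(r)\to\phi^{(j)}(r),\qquad g_0^{(j)}(u)\to F^{(j)}(1+u),
$$
*locally uniformly in $r>0$ and $u\ge0$, respectively.*

*Proof.* We have $f_0=(2\pi)^{-d/2}e^{-d(r+p)/2}h(r)$, where $h(r)={}_0F_1(;d/2;d^2pr/4)$. This function solves $rh''+\frac d2h'=\frac{d^2p}4h$. The product formula for Bessel functions [16, Ch. 15] gives $h(r)=\prod_i(1+r/r_i)$ with all $r_i>0$. Hence
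$$
m(r):=\frac{h'(r)}{d\,h(r)}=\frac1d\sum_i\frac1{r+r_i}
$$
is positive, decreasing, and convex, and $|rm'|\le m$. The differential equation becomes
$$
rm^2+\frac m2+\frac{rm'}d=\frac p4 .
$$
Evaluating this identity and its derivative at zero gives $m(0)=p/2$ and $|m'(0)|\le p^2/2$. These values bound $m$ and $|m'|$ everywhere. Solving the quadratic equation, we obtain
$$
\Big|m(r)-\frac p{1+\sqrt{1+4pr}}\Big|\le\frac pd .
$$
Since $\phi_d'=m-\frac12$, the claims on $\phi_d$ and $\phi_d'$ follow. The second derivatives converge because the functions $m$ are convex and have a smooth limit.

Let $F_d=e^{d\rho\phi_d}\le1$, and let $\chi_d^2(t)$ be a chi-square variable with noncentrality $t$. For a smooth bounded $H$ with bounded derivative,
$$
\partial_t\,\mathbb EH(\chi^2_d(t))=\mathbb EH'(\chi_{d+2}^2(t)),
$$
as follows from the Laplace transform $(1+2z)^{-d/2}e^{-zt/(1+2z)}$. Thus $g_0^{(j)}(u)=\mathbb EF_d^{(j)}(\chi^2_{d+2j}(du)/d)$. The functions $F_d^{(j)}$ are uniformly bounded, and their argument tends to $1+u$ in probability, locally uniformly in $u$. This proves the last claim. ∎

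We can now prove the main result.

*Proof of Theorem 1a).* Let $\tilde f=\varphi*\tilde Q$. Since $\tilde f\le1$, convexity gives
$$
J(f^*)\le J(\tilde f)\le J(B)+2\|\tilde f-B\|_1\le J(B)+e^{-ck}.
$$
By (2), $J(B)\ge c$. This proves the estimate of $E_0^*$. Lemma 1 then gives $\|f^*-B\|_1\le e^{-ck}$, and hence
$$
\|f^*-\tilde f\|_1\le e^{-c_1k} \tag{16}
$$
for some fixed $c_1>0$.

By Proposition 1, the eighth moment of $f^*$ is polynomial in $k$, as is that of $B$. By the Cauchy–Schwarz inequality, their fourth moments differ by at most $e^{-ck}$. Under $f^*$,
$$
{\rm Var}\|Y\|^2={\rm Var}\|X\|^2+2d(1+2p).
$$
Comparison with (3) gives the variance formula. Undoing the rescaling only affects its $O(\rho)$ term.

Proposition 1 gives $K=O(k)$. For the lower bound we use a nonnegative polynomial that vanishes on the support, as in the theory of finite Gaussian mixtures [17], [18]. Suppose that $K\le\alpha k$ with $\alpha\le1/4$, and let $r_1,\dots,r_K$ be the squared radii of $Q^*$. Put
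$$
T(x)=\prod_{j=1}^K\big(e^{-\|x\|^2/(2k)}-e^{-r_j/(2k)}\big)^2 .
$$
This is a linear combination of functions $e^{-z\|x\|^2/2}$ with $0\le z\le2\alpha$. The absolute values of its coefficients sum to at most $4^K$. By (11), each of these functions is the convolution of $\varphi$ with a function bounded by $(1-z)^{-d/2}\le e^{2\alpha d}$. Since $\int T\,dQ^*=0$, (16) implies
$$
\int T\,d\tilde Q\le e^{O(\alpha k)-c_1k}. \tag{17}
$$

Fix $0<\eta\le\varepsilon/2$. The $\chi^2_d$ density is of order $d^{-1/2}$ at $d$. At $d+t$, $t\ge0$, it is at least $(1+t)^{-1/2}e^{-t/2}$ times that value. So, by Lemma 2, the density of $\xi$ under $\tilde Q$ is at least $e^{-O(\eta k)}$ on $[\eta,2\eta]$ for large $k$.

As $\xi$ ranges over this interval, $t=e^{-\|x\|^2/(2k)}=e^{-dp/(2k)-\xi}$ ranges over an interval $I$ of length at least $c\eta$, and $|dt/d\xi|\le1$. For every real $t_0$, the mean of $\ln|t-t_0|$ over $I$ is at least $\ln(|I|/(2e))$. Jensen's inequality therefore gives
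$$
\int T\,d\tilde Q\ge e^{-O(\eta k)}(c\eta)^{2\alpha k+1}.
$$
The constants do not depend on $\eta$ or $\alpha$. If first $\eta$ and then $\alpha$ are chosen small enough, this contradicts (17) for large $k$. Hence $K>\alpha k$. ∎

*Proof of Theorem 1b).* By (15),
$$
F''(v_0)=F(v_0)\,\frac{\theta(\theta-\theta^*)}{4v_0^2}, \tag{18}
$$
which is positive. Choose $0<\eta<P/2$ such that $F''>0$ on $[v_0-2\eta,v_0+2\eta]$. The tangent to $F$ at $v_0$ is
$$
\ell(r)=(2\pi ev_0)^{-\theta/2}\Big(1-\frac\theta2\Big(\frac r{v_0}-1\Big)\Big).
$$
We apply (8) with
$$
\psi=\max\{f_0,\psi_1\},\qquad \psi_1(y)=(\ell(r)+\delta)_+^k\,\mathbf 1_{\{|r-v_0|\ge\eta\}} .
$$

The added function $\psi_1$ is negligible in $J$. Indeed, the volume element is $e^{o(d)}(2\pi er)^{d/2-1}dr$, so
$$
\limsup\frac1d\ln J(\psi_1)\le\frac1\theta\ln\max_{r\ge0,\ |r-v_0|\ge\eta}(\ell(r)+\delta)_+(2\pi er)^{\theta/2}.
$$
For $\delta=0$ and $t=r/v_0\ne1$, the expression under the maximum is at most $(te^{1-t})^{\theta/2}<1$. By compactness, the maximum stays below 1 for a small fixed $\delta>0$. Thus $J(\psi)\le J(f_0)+e^{-cd}$.

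Next we show that, for large $d$,
$$
g_\psi(u)\ge\ell_0(u)+c\min\{(u-p)^2,1\}\qquad(u\ge0). \tag{19}
$$
By Lemma 3, the coefficients of $\ell_0(u)$ tend to those of $\ell(1+u)$. Fix $u_1$ with $\ell(1+u_1)<-2$. There are three cases.

- If $|u-P|\le2\eta$, then (19) follows from $g_\psi\ge g_0$ and $g_0''\ge c$.
- If $u\ge u_1$, then $\ell_0(u)\le-1$ and $g_\psi(u)\ge0$.
- For the remaining $u$, the law of large numbers gives, uniformly, $g_\psi(u)\ge g_{\psi_1}(u)\ge\ell(1+u)+\delta-o(1)\ge\ell_0(u)+\delta/2$.

Substituting (19) into (8), we obtain
$$
J(f_0)\ge J(f^*)\ge J(f_0)+c\,\mathbb E\min\{(U-p)^2,1\}-e^{-cd}.
$$
With (2), this proves the estimate of $E_0^*$. It also shows that $|U-p|\le e^{-cd}$ with probability at least $1-e^{-cd}$. Moving the mass of $Q^*$ radially onto the sphere of $Q_0$ then gives $\|f^*-f_0\|_1\le e^{-cd}$.

It remains to show that only one radius of $Q^*$ lies near $t_0=\sqrt{dp}$. Let $h_1=f^{*\rho}-f_0^\rho$. This function is radial, and $|h_1|\le\min\{1,|f^*/f_0-1|\}$. Therefore
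$$
\int h_1^2(y)\,\varphi(y-t_0e_1)\,dy=\int h_1^2f_0\le\|f^*-f_0\|_1 .
$$
For $|t-t_0|\le1$ and $j=1,2$, the integral of $(\partial_t^j\varphi(y-te_1))^2/\varphi(y-t_0e_1)$ is bounded by an absolute constant. By the Cauchy–Schwarz inequality, the first two derivatives of $(\varphi*h_1)(te_1)$ are exponentially small there.

Passing to the variable $u=t^2/d$ costs a polynomial factor. Hence $g_{f^*}''\ge g_0''-e^{-cd}>0$ on this window. The nonnegative function $G$ in (7) is then strictly convex in $u$ on the window, so it vanishes there at most once. ∎

*Proof of Theorem 1c).* We have $D=\phi(1)-\phi(v_0)$, so (10) is equivalent to $F(1)>\ell(1)$. Under the opposite strict inequality, $g_0(0)<\ell_0(0)$ for large $d$, and $Q^*\neq Q_0$ by (9).

Assume (10). Let $r_1<v_0$ maximize the concave function $\phi$ on $[1,\infty)$. On $[1,r_1]$, the function $F-\ell$ is increasing and hence positive. For $r\ge r_1$ we have $1+w-2P\ge0$, and $F''$ has the sign of
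$$
\theta w(1+w-2P)^2-8P^2,
$$
which increases with $r$. So there is $r_2\in[r_1,v_0)$ such that $F$ is concave on $[r_1,r_2]$ and strictly convex on $[r_2,\infty)$. On the second interval, $F>\ell$ except at $v_0$. On the first, $F-\ell$ is concave and positive at both ends.

Thus $F>\ell$ on $[1,\infty)\setminus\{v_0\}$. By Lemma 3, the three ranges of $u$ used for (19) now give $g_0\ge\ell_0$ for large $d$. Criterion (9) completes the proof. ∎

### A. Discussion of the Phase Transition

The threshold has a simple meaning. Low-energy codewords cause a disproportionate share of the errors, so the optimum has a smaller energy variance than the Gaussian distribution. By (3), the ideal output $B$ requires an energy variance of about $4d(1+P)^2/(2+d\rho)$. The noise alone produces about $2d(1+2P)$. The two values agree at $d\rho=\theta^*$, and beyond this point the input has no energy variance left to give up. Theorem 1 shows that this obstruction is the only one, up to exponentially small terms.

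Part a) counts the spheres of the exact optimizer. Much smaller constellations can be nearly optimal, as is known for mutual information [17].

## V. Bounds on the ML Decoding Error Probability

### A. The Optimized Random Coding Bound

Define
$$
L(\theta)=\begin{cases}\dfrac{\theta V_{\rm G}}2-\dfrac\theta4+\dfrac12\ln\Big(1+\dfrac\theta2\Big),&0\le\theta\le\theta^*,\\[2mm] L(\theta^*)+\dfrac V2(\theta-\theta^*),&\theta>\theta^*,\end{cases}
\qquad t^*=L(\theta^*)+\frac{\theta^*V}2 .
$$
The function $L$ is continuously differentiable, and $L'\ge V/2$.

**Theorem 2.** *Fix $P>0$.*

*a) For fixed $d$ and $R\uparrow C$, every distribution attaining $E_{\rm G}^*(R)$ is supported on $\Theta(1/(C-R))$ spheres, and $E^*_{\rm G}(R)\sim(C-R)^2/(2V_{\rm G})$.*

*b) For fixed $t>0$, $R=C-t/d$, and $d\to\infty$,*
$$
d^2E_{\rm G}^*(R)\to\max_{\theta\ge0}\ \theta\,(t-L(\theta)). \tag{20}
$$
*The optimal distributions are described by Theorem 1a) if $t<t^*$, and by Theorem 1b) if $t>t^*$.*

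*Proof.* For $R<C$, a distribution attaining $E_{\rm G}^*(R)$ equals $Q^*$ for some $\rho>0$ that maximizes $E_0^*(\rho)/d-\rho R$. Taylor's and Stirling's formulas give
$$
\frac d2\ln v=dC-\frac{d\rho V_{\rm G}}2+O(d\rho^2),\qquad
\frac\Delta\rho=\frac{d\rho}4-\frac12\ln\Big(1+\frac{d\rho}2\Big)+O(d\rho^2). \tag{21}
$$

For fixed $d$, Theorem 1a) and (21) yield $E_0^*(\rho)/d=\rho C-\rho^2V_{\rm G}/2+O(\rho^3)$. An optimal $\rho$ satisfies $E_0^*(\rho)/\rho>dR$, so it tends to zero by monotonicity. The expansion then gives $\rho\sim(C-R)/V_{\rm G}$, and a) follows.

For b), we first show that
$$
dC-E_0^*(\rho)/\rho\to L(\theta)\qquad\text{if }d\to\infty,\ d\rho\to\theta\in(0,\infty). \tag{22}
$$
For $\theta<\theta^*$ this follows from Theorem 1a) and (21). For $\theta\ge\theta^*$ we evaluate the sphere.

Under $f_0$, the variable $r$ has mean $v$, variance $2(1+2p)/d$, and fourth central moment $O(d^{-2})$. Expanding $J(f_0)=\mathbb EF_d(r)$ around $v$, and using Lemma 3 and (18), we get
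$$
\frac1\rho\ln J(f_0)=d\phi_d(v)+\frac{\theta-\theta^*}{2(2+\theta^*)}+o(1).
$$
To find $\phi_d(v)$, write $\int f_0=1$ as
$$
(2\pi ev)^{d/2}e^{d\phi_d(v)}\ \mathbb E_{\varphi_v}\exp\Big\{d\Big[\phi_d(r)-\phi_d(v)+\frac{r-v}{2v}\Big]\Big\}=1 .
$$
By Lemma 3 and concavity, the exponent is at most a constant times $|r-v|$, which gives uniform integrability. By (15) and the central limit theorem, it converges in distribution to $-\theta^*Z_1^2/4$, where $Z_1$ is standard normal. Hence
$$
d\phi_d(v)=-\frac d2\ln(2\pi ev)+\frac12\ln\Big(1+\frac{\theta^*}2\Big)+o(1).
$$
Also $\rho^{-1}\ln J(\varphi_v)=-\frac d2\ln(2\pi ev)+\theta/4+o(1)$. Substitution into (1) gives $dC-E_0(\rho,Q_0)/\rho\to L(\theta)$. For $\theta>\theta^*$, Theorem 1b) now proves (22). For $\theta=\theta^*$, use $E_0(\rho,Q_0)\le E_0^*(\rho)\le\bar E_0(\rho)$ and (21).

Let $L_d(\theta)$ be the left side of (22) at $\rho=\theta/d$. Then $d^2E_{\rm G}^*(R)=\max_{0<\theta\le d}\theta(t-L_d(\theta))$. The functions $L_d$ are nonnegative and nondecreasing, and $L$ is continuous and unbounded, with $L(0)=0$. So the convergence is locally uniform and the maximizers are bounded. This gives (20).

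Finally, $\theta L(\theta)$ is strictly convex. This is clear above $\theta^*$, and below $\theta^*$ we have
$$
\theta|L''(\theta)|=\frac{\theta}{2(2+\theta)^2}\le\frac{P^2}{4(1+P)^2}<V\le2L'(\theta).
$$
Thus the optimal $d\rho$ tends to the unique solution of $(\theta L)'=t$. This solution increases with $t$ and equals $\theta^*$ at $t=t^*$. ∎

The limit in (20) is asymptotic to $t^2/(2V_{\rm G})$ as $t\to0$ and to $t^2/(2V)$ as $t\to\infty$. It therefore connects i.i.d. Gaussian signaling with the reliability of the unrestricted channel.

Suppose now that $R$ is the largest rate at which the RCB meets a fixed target $P_{\rm e}$. For $d=1$, Theorem 2a) gives $C-R=\Theta(n^{-1/2})$, so the optimal PAM constellation has $\Theta(\sqrt n)$ points. At $t=t^*$, the limit in (20) is $\theta^{*2}V/2$. The critical shaping dimension is therefore
$$
d^*\sim\frac{2P^2}{1+2P}\sqrt{\frac{nV}{2\ln(1/P_{\rm e})}} . \tag{23}
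$$

### B. A Matching Lower Bound

These conclusions are not caused by looseness of the RCB. Consider any scheme with at least $e^{nR}$ equiprobable messages whose transmitted word has distribution $Q^{\otimes N_{\rm b}}$. The encoder and decoder may share randomness independent of the message, and the distribution is averaged over it.

This class contains every binary code that is shifted by a uniform random vector and then mapped to signals block by block through a fixed map. It also contains amplitude shaping by i.i.d. blocks with scrambled sign bits. The following standard change-of-measure argument, in the spirit of [14], is included for completeness.

**Proposition 2.** *Fix $d$, a distribution $Q$ of bounded support that meets the power constraint, and $R>E_0^*(1)/d$. Every sequence of such schemes satisfies*
$$
\limsup_{n\to\infty}-\frac1n\ln P_{\rm e}\le E_{\rm G}(R,Q).
$$

*Proof.* Write $E_0=E_0(\rho,Q)$, and put
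$$
\alpha(y)=\int\varphi(y-x)^{1/s}Q(dx),\qquad \imath(x,y)=\ln\frac{\varphi(y-x)^{1/s}}{\alpha(y)},\qquad q_\rho=e^{E_0}\alpha^s .
$$
Then $q_\rho$ is a density, and
$$
e^{E_0-\rho\imath}\,Q(dx)\varphi(y-x)\,dy=e^{\imath}\,Q(dx)q_\rho(y)\,dy \tag{24}
$$
is a probability measure. Since $Q$ has bounded support, $E_0$ is smooth in $\rho$. Differentiation shows that the mean of $\imath$ under (24) is $E_0'$.

Take $\rho\in(0,1]$ and $\delta>0$ with $E_0'+\delta<dR$. Let $S$ be the sum of $\imath$ over the blocks, and reweight the whole experiment by $e^{N_{\rm b}E_0-\rho S}$. The blocks become i.i.d. with law (24), so $|S/N_{\rm b}-E_0'|\le\delta$ with probability tending to one.

The new measure is also $e^S$ times the measure in which the output is drawn from $q_\rho^{\otimes N_{\rm b}}$ independently of everything else. There, decoding succeeds with probability at most $e^{-nR}$. Hence, under the new measure, decoding fails with probability tending to one. Undoing the reweighting gives, for large $n$,
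$$
P_{\rm e}\ge\tfrac12\exp\{-N_{\rm b}(E_0-\rho E_0'+\delta)\}.
$$
By concavity, $E_0'(1,Q)\le E_0^*(1)<dR$. Let $\delta\to0$, and let $\rho$ decrease to $\rho_0=\inf\{\rho>0:E_0'<dR\}$. If $\rho_0>0$, then $E_0'(\rho_0,Q)=dR$. If $\rho_0=0$, then $E_0-\rho E_0'\to0$. The claim follows in both cases. ∎

Random coding belongs to this class, with the codebook as the shared randomness, and $Q^*$ has bounded support. Thus $E_{\rm G}^*(R)$ is the exact optimal exponent of the class above the cutoff rate $E_0^*(1)/d$.

## VI. Numerical Results

Table I evaluates the constants of Theorems 1 and 2.

**Table I.** Critical parameters.

| Capacity (bits/QAM signal) | $P$ | $\theta^*$ | $t^*$ | $V_{\rm G}$ | $V$ |
|---|---|---|---|---|---|
| 1 | 1 | 0.667 | 0.269 | 0.500 | 0.375 |
| 2 | 3 | 2.571 | 1.337 | 0.750 | 0.469 |
| 3 | 7 | 6.533 | 3.558 | 0.875 | 0.492 |
| 4 | 15 | 14.516 | 7.846 | 0.938 | 0.498 |

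For $P=1$, condition (10) holds when $\theta$ exceeds about $0.96$. For $\theta$ between $0.667$ and this value, the dominant sphere is accompanied by others of exponentially small probability. Numerically, $D$ is negative for $P$ above about $3.46$, and then (10) fails for every $\theta$.

For $P=15$, $n=648$ signals, and $P_{\rm e}=10^{-6}$, formula (23) gives $d^*\approx50$. This asymptotic value is only indicative at such a length. It is comparable to the shaping blocks of 72 and 144 amplitude bits used in [1], which amount to 36 and 72 signals of 8-PAM.

By (5), formula (4) also becomes exact as $P\to\infty$ with $d$ and $\rho$ fixed. The limiting SNR gain over a uniform input, at equal $E_0$, is $\frac\pi6(1+\rho)^{1/\rho}e^{2\Delta/(d\rho)}$. At $\rho=1$ it is about 0.63, 0.71, 0.97, and 1.19 dB for $d=1,2,8$, and $24$. The small value for $d=1$ is consistent with the observation in [1] that the symbolwise RCB predicts less gain than block shaping delivers.

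## VII. Conclusion

The distribution optimizing Gallager's bound for i.i.d. shaping blocks was analyzed at fixed SNR near capacity. It uses $\Theta(1/\rho)$ energy levels below the critical dimension $2P^2/((1+2P)\rho)$ and concentrates on one level above it. The optimized Gallager function was identified up to an exponentially small error on both sides of the threshold, for bounded $d\rho$. The constant in $K=\Theta(1/\rho)$, the structure of the optimizer at the threshold, and the growth of $K$ with the SNR remain open.

## References

[1] I. Bocharova, M. F. Bollauf, and B. Kudryashov, "Coset shaping: Constructions and bounds," arXiv:2601.05652, 2026.

[2] F. R. Kschischang and S. Pasupathy, "Optimal nonuniform signaling for Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] F.-W. Sun and H. C. A. van Tilborg, "Approaching capacity by equiprobable signaling on the Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

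[4] G. Böcherer, F. Steiner, and P. Schulte, "Bandwidth efficient and rate-matched low-density parity-check coded modulation," *IEEE Trans. Commun.*, vol. 63, 2015.

[5] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[6] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[7] S. Verdú, "Error exponents and α-mutual information," *Entropy*, vol. 23, 2021.

[8] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[9] J. Huang, S. Meyn, and M. Médard, "Error exponents for channel coding with application to signal constellation design," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[10] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

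[11] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[12] "Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow," arXiv:2612.25946, 2026.

[13] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] O. Johnson and C. Vignat, "Some results concerning maximum Rényi entropy distributions," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 43, 2007.

[16] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

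[17] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[18] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," *IEEE Trans. Inf. Theory*, vol. 71, 2025.
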